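\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\xx{\mathbb{R}^d}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\mF{\mathcal{F}}
\def\Gap{\mathbf{Gap}}
\def\one{\mathbf{1}}

\title{Small World MCMC with Tempering:\\ A Short Proof of Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The STEEP sampler of Guan and Stephens runs a ladder of tempered chains, each of which draws long-range proposals from the past of its hotter neighbor. Their ergodic theorem asserts that expectations and sample averages converge, at every temperature, for all measurable functions bounded by a drift function $V$. We give a short proof. The main observation is that if all marginal laws of one chain lie below a single measure that integrates $V$, then the same is true of the next chain. Both limits then follow from one dominated convergence argument. The proof needs no mixingales, no invariant distributions for the random kernels, and no geometric ergodicity. We also give a direct proof that the component chain of the idealized long-range move at temperature $t$ has spectral gap of order $t^{-d}$.
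\end{abstract}

\section{Introduction}

One way to sample a multi-modal distribution is to let a chain jump to points already visited by a hotter chain. This idea underlies the Equi-Energy sampler \citep{ee} and the STEEP sampler of \citet{gs}. The resulting process is not Markov. Its kernel depends on an empirical measure, does not preserve the target, and does not converge in total variation.

Proofs of ergodicity usually freeze the kernel at time $n$. They show that the frozen kernels mix geometrically with controlled constants, that their invariant distributions vary slowly, that the process tracks these distributions, and that these distributions approach the target. \citet{gs} do this with mixingales, following \citet{ar} and \citet{al}. \citet{ajdd}, \citet{atchade} and \citet{fmp} use Poisson equations for the frozen kernels.

In this paper we prove the ergodic theorem of \citet[Theorem 3.5]{gs} without any of those four steps. The only thing we need from Markov chain theory is the qualitative convergence theorem for a fixed Metropolis--Hastings chain.

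\medskip

We begin with notation. The state space is $\xx$, and all functions are Borel measurable. A distribution and its Lebesgue density share one symbol, and target densities are positive everywhere. We write $\mu(f)=\int f\,d\mu$, and $\mu\le\nu$ means $\mu(A)\le\nu(A)$ for every Borel set $A$. The Metropolis--Hastings kernel with target $\pi$ and proposal density $k$ is
\begin{equation}\label{eqn:mh}
\min\Big\{k(x,y),\ \frac{\pi(y)k(y,x)}{\pi(x)}\Big\}\,dy+r(x)\,\delta_x(dy),
\end{equation}
where $r(x)$ makes the total mass one. It leaves $\pi$ invariant.

\subsection{Minorization and drift conditions}
We use the conditions of \citet{gs} on a kernel $T$ with target $\pi$.
\begin{enumerate}
\item[A1] $T$ is aperiodic and $\psi$-irreducible for a probability measure $\psi$.
\item[A2] For some $\epsilon>0$ and some set $C$ with $\psi(C)>0$, we have $T(x,\cdot)\ge\epsilon\psi$ whenever $x\in C$.
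\item[A3] $TV\le\lambda V+b\one_C$, where $V:\xx\to[1,\infty)$, $\pi(V)<\infty$, $0\le\lambda<1$ and $0<b<\infty$.
\end{enumerate}
They imply $\psi(V)<\infty$, since $\epsilon\psi(V)\le TV(x)$ for $x\in C$.

\subsection{Homogeneous chains}
\begin{theorem}[Classical]\label{thm:classical}
Let $R$ be a finite mixture of Metropolis--Hastings kernels with target $\pi$. If $R$ is irreducible and aperiodic, then from every starting point $x$ we have $R^n(x,\cdot)\to\pi$ in total variation, and the sample averages of each $\pi$-integrable $f$ converge to $\pi(f)$ a.s.
\end{theorem}

For $\pi$-almost every $x$ this is Theorem 4 and Fact 5 of \citet{rr}. We recall why it extends to every $x$ \citep[cf.][]{tierney}, as the reason is used again below. No point is absorbing, because the invariant distribution is unique. So the chain leaves $x$ at a geometric time $\tau$. By \eqref{eqn:mh}, its position at that time is independent of $\tau$ and has a density with respect to $\pi$.

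\medskip

Section \ref{sec:main} gives the algorithm and the results, and compares the proof with earlier ones. Section \ref{sec:ergodic} proves ergodicity. Section \ref{sec:gap}, which is independent of it, treats spectral gaps. An example and a brief discussion follow.

\section{Algorithm and Main Results}\label{sec:main}

\subsection{The STEEP algorithm}
Fix $s\in(0,1)$ and temperatures $1=t_0<\dots<t_H$ for which $\pi_i\propto\pi^{1/t_i}$ are probability densities. The \emph{local} kernel $T^{(i)}$ is a Metropolis--Hastings kernel with target $\pi_i$. The \emph{exploring} kernel $E$ is the mixture, with weights $1-s$ and $s$, of $T^{(H)}$ and a Metropolis--Hastings kernel with target $\pi_H$ and long-range proposal density $h$.

\begin{algorithm}[STEEP, \citealp{gs}]\label{alg}
Start from arbitrary points $x_0^{(0)},\dots,x_0^{(H)}$. For $n=1,2,\dots$ do the following.
\begin{enumerate}
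\item Draw $X_n^{(H)}$ from $E(X_{n-1}^{(H)},\cdot)$.
\item For $i=H-1,\dots,0$, put $x=X^{(i)}_{n-1}$. With probability $1-s$, draw $X_n^{(i)}$ from $T^{(i)}(x,\cdot)$. Otherwise pick $y$ uniformly from $X_1^{(i+1)},\dots,X_n^{(i+1)}$, move to $y$ with probability
$\min\big\{1,\frac{\pi_i(y)\pi_{i+1}(x)}{\pi_i(x)\pi_{i+1}(y)}\big\}$, and stay at $x$ if the move is rejected.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:ergodic}
Suppose $T^{(0)},\dots,T^{(H)}$ satisfy A1--A3 with the same $V$. Let $0\le i\le H$ and $|f|\le V$.
\begin{enumerate}
\item[(a)] $\frac1n\sum_{k=1}^n f(X_k^{(i)})\to\pi_i(f)$ a.s.
\item[(b)] $\E f(X_n^{(i)})\to\pi_i(f)$, provided that $f$ is bounded or that the exploring chain satisfies
\begin{equation}\tag{M}\label{M}
\E V(X_n^{(H)})\text{ is finite for all $n$ and tends to }\pi_H(V).
\end{equation}
\end{enumerate}
Condition \eqref{M} is automatic if the two proposal densities of the exploring chain are bounded. The theorem also holds with A1--A3 imposed on $E$ in place of $T^{(H)}$, and then \eqref{M} is again automatic.
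\end{theorem}

\begin{remark}[The exploring chain]
Condition \eqref{M} is part of the framework of \citet{gs}. They assume $V$-norm convergence of the exploring chain in their Theorem 3.2, and they invoke \eqref{M} itself in the proof of their Lemma 3.1. We display it because it cannot be deduced from conditions on the local kernels alone. Section \ref{sec:example} shows that (b) is false without it.
\end{remark}

The second result concerns the idealized sampling chain. Suppose $\xx$ is partitioned into convex sets $A_1,\dots,A_J$ of positive volume, $J\ge2$, and that $\log\pi$ is concave and $\alpha$-Lipschitz on each. The \emph{component chain} of a $\pi$-reversible kernel $R$ is the stochastic matrix with off-diagonal entries
\[
R_c(i,j)=\frac1{2\pi(A_i)}\int_{A_i}R(x,A_j)\,\pi(dx).
\]
Its gap is one minus its $L^2$ norm on functions of mean zero. Let $K$ be the Metropolis--Hastings kernel with target $\pi$ and independent proposals from $\eta_t\propto\pi^{1/t}$. Put $S=(1-s)T^{(0)}+sK$.

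\begin{theorem}\label{thm:gap}
Let $M_j=\sup_{A_j}\pi$ and $\kappa=\max_jM_j/\min_jM_j$. There is a finite constant $c$, depending only on $\pi$ and the partition, such that for all $t\ge1$,
\[
\Gap(S_c)\ge\frac{s}{2\kappa}\,t^{-d}
\qquad\text{and}\qquad
\frac1{2\kappa}\,t^{-d}\le\Gap(K_c)\le c\,t^{-d}.
\]
\end{theorem}

\begin{remark}[Comparison of gap bounds]
Theorem 2.2 of \citet{gs} has a lower bound of order $t^{-2d}$. Ours has order $t^{-d}$, and for given $\kappa$ it involves neither $\alpha$ nor the distances between modes. Their upper bound is stated for $S_c$, but its proof counts only long-range moves. It must be read as a bound for $K_c$, because $\Gap(S_c)\ge(1-s)\Gap(T_c^{(0)})$ for every $t$. Their Theorem 2.1, $\Gap(E_c)\ge c_1t^d$, cannot hold for all $t$ with a fixed $c_1>0$, as a gap is at most one. We prove no version of it.
\end{remark}

\subsection{Connection with earlier proofs}
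\citet{ajdd} prove the strong law for two chains and $|f|\le V^r$ with $r<1$. \citet{fmp} allow many chains, and assume a continuous density and Feller kernels. Theorem \ref{thm:ergodic} has no continuity assumption and includes $r=1$, where only a first moment is available.

The closest in method are \citet[Section 3.4]{atchade} and \citet[Section 3]{aw}. They compare the random kernel directly with its limit on a fixed test function, and we take this idea from them. The latter paper controls the error by chaining, under a sub-Gaussian assumption on the hotter chain. It obtains a rate for $\E f(X_n)$, for two chains and bounded continuous $f$. For convergence alone, the monotonicity argument of P\'olya and Glivenko--Cantelli is enough.

Three other tools are classical. Passing from $g$ to $P^kg$ in sample averages goes back to \citet{breiman}. The kernel $Q$ below and its potential come from splitting theory \citep{nummelin}. Lemma \ref{lem:onesided} is Kolmogorov's truncation in martingale form \citep[cf.][Theorem 2.19]{hh}. Our contribution is to use domination of the marginal laws as the induction hypothesis, and to observe that a one-sided strong law then suffices.

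\section{Ergodicity}\label{sec:ergodic}

After two short lemmas we prove Theorem \ref{thm:two}, which passes from one chain to the next. Theorem \ref{thm:ergodic} follows by induction.

Fix $i<H$. Until the end of the proof of Theorem \ref{thm:two}, write $X,T,\pi$ for $X^{(i)},T^{(i)},\pi_i$, and $Y,\eta$ for $X^{(i+1)},\pi_{i+1}$. Put
\[
\xi_n=\frac1n\sum_{k=1}^n\delta_{Y_k},\qquad L=(1-s)T+sI,\qquad w=\frac{\pi}{\eta},\qquad a_c=\min\Big\{1,\frac wc\Big\}.
\]
When long-range proposals come from a distribution $\mu$, the transition kernel is
\begin{equation}\label{eqn:kernel}
P_\mu g(x)=Lg(x)+s\,\mu(a_cg)-s\,g(x)\,\mu(a_c),\qquad c=w(x).
\end{equation}
Let $\mF_n$ be generated by $X_0,\dots,X_n$ and the \emph{entire} paths of all hotter chains. These chains are not affected by $X$, so
\begin{equation}\label{eqn:step}
\PP(X_n\in\cdot\mid\mF_{n-1})=P_{\xi_n}(X_{n-1},\cdot).
\end{equation}
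The limiting kernel $P=P_\eta$ is a mixture of two Metropolis--Hastings kernels with target $\pi$. Under A1 it is irreducible and aperiodic, because $P\ge(1-s)T$. Thus Theorem \ref{thm:classical} applies to $P$.

\begin{lemma}\label{lem:uniform}
Suppose $\xi_n(g)\to\eta(g)$ a.s.\ for each bounded $g$. Then for each $0\le g\le1$ we have $\|P_{\xi_n}g-Pg\|_\infty\to0$ a.s.
\end{lemma}

\begin{proof}
Set $a_0=1$ and $a_\infty=0$. The functions $F_n(c)=\xi_n(a_cg)$ and $F(c)=\eta(a_cg)$ are nonincreasing on $[0,\infty]$, and $F$ is continuous. Given $\delta>0$, choose $0=c_0<\dots<c_r=\infty$ with $F(c_{j-1})-F(c_j)\le\delta$. By monotonicity,
\[
\sup_c|F_n(c)-F(c)|\le\delta+\max_j|F_n(c_j)-F(c_j)|.
\]
Hence $F_n\to F$ uniformly, a.s. Use this for $g$ and for the constant $1$ in \eqref{eqn:kernel}.
\end{proof}

\begin{lemma}\label{lem:onesided}
Let $Z_k\ge0$ be $\mF_k$-measurable. Suppose the law of every $Z_k$ is at most $\rho$, where $\rho$ is a measure on $[0,\infty)$ with $\int z\,\rho(dz)<\infty$. Then
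\[
\limsup_n\frac1n\sum_{k=1}^n\big(Z_k-\E[Z_k\mid\mF_{k-1}]\big)\le0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Let $Z_k'=Z_k\one\{Z_k\le k\}$. Since $\sum_{k\ge z}k^{-2}\le2/z$ for $z>0$,
\[
\sum_k\PP(Z_k\ne Z_k')\le\int z\,\rho(dz),\qquad
\sum_k\frac{\E[(Z_k')^2]}{k^2}\le2\int z\,\rho(dz).
\]
By the first bound, $Z_k=Z_k'$ for all large $k$, a.s. By the second, the martingale $\sum_{k\le n}(Z_k'-\E[Z_k'\mid\mF_{k-1}])/k$ is bounded in $L^2$, so it converges a.s. Kronecker's lemma gives $\frac1n\sum_{k\le n}(Z_k'-\E[Z_k'\mid\mF_{k-1}])\to0$. Finally, $\E[Z_k'\mid\mF_{k-1}]\le\E[Z_k\mid\mF_{k-1}]$.
\end{proof}

Call a process \emph{dominated} if there is a measure $\nu$ with $\nu(V)<\infty$ such that its law at every time is at most $\nu$. The next theorem uses nothing about $Y$ beyond \eqref{eqn:step} and the stated hypotheses.

\begin{theorem}\label{thm:two}
Let $T$ satisfy A1--A3 and let $\eta(V)<\infty$. Suppose that $Y$ is dominated and that $\xi_n(f)\to\eta(f)$ a.s.\ for each $|f|\le V$. Then $X$ is dominated, and for each $|f|\le V$,
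\[
\E f(X_n)\to\pi(f)\qquad\text{and}\qquad\frac1n\sum_{k=1}^nf(X_k)\to\pi(f)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $X$ is dominated.}
By A2, the kernel $Q(x,\cdot)=L(x,\cdot)-(1-s)\epsilon\one_C(x)\psi$ is nonnegative. By \eqref{eqn:kernel},
\begin{equation}\label{eqn:upper}
P_\mu(x,\cdot)\le L(x,\cdot)+\mu\le Q(x,\cdot)+\psi+\mu .
\end{equation}
Put $\gamma=(1-s)\lambda+s<1$ and $W=V+b/\epsilon$. Condition A3 gives $LV\le\gamma V+(1-s)b\one_C$. Since $\psi(W)\ge b/\epsilon$, it follows that $QW\le W-(1-\gamma)V$. Apply $Q^k$ and sum over $k$. The kernel $G=\sum_{k\ge0}Q^k$ then satisfies
\[
GV\le\frac{W}{1-\gamma}\le\frac{1+b/\epsilon}{1-\gamma}\,V .
\]
Let $\nu_Y$ dominate $Y$, and define
\[
\beta=\delta_{x_0}+\psi+\eta+\nu_Y,\qquad\nu=\beta G .
\]
Then $\nu(V)<\infty$ and $\nu=\beta+\nu Q$. The law of $X_0$ is at most $\nu$. If the law of $X_{n-1}$ is at most $\nu$, then by \eqref{eqn:step} and \eqref{eqn:upper} the law of $X_n$ is at most $\nu Q+\psi+\nu_Y\le\nu$. So $\nu$ dominates $X$.

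\smallskip
From now on $\mu_n$ denotes \emph{either} the law of $X_n$ \emph{or} the empirical measure $\frac1n\sum_{k=1}^n\delta_{X_k}$. In the second case each limit holds a.s.\ for each fixed function. For a given $f$, only countably many functions will be used.

\smallskip
\emph{Step 2: for $0\le g\le V$,}
\begin{equation}\label{eqn:dom}
\limsup_n\mu_n(g)\le\nu(g).
\end{equation}
For the laws this is Step 1. For the empirical measures, let $u=Gg$. This function is nonnegative, is bounded by a multiple of $V$, and satisfies $Qu=u-g$. So \eqref{eqn:upper} gives $g\le u-P_{\xi_k}u+\psi(u)+\xi_k(u)$. Evaluate at $X_{k-1}$, sum, and use $u(X_n)\ge0$:
\[
\sum_{k=1}^ng(X_{k-1})\le u(x_0)+\sum_{k=1}^n\big[u(X_k)-P_{\xi_k}u(X_{k-1})\big]+\sum_{k=1}^n\big[\psi(u)+\xi_k(u)\big].
\]
By Step 1, Lemma \ref{lem:onesided} applies to $Z_k=u(X_k)$. Also $\xi_k(u)\to\eta(u)$. Dividing by $n$, we get $\limsup_n\mu_n(g)\le\psi(u)+\eta(u)\le\beta(u)=\nu(g)$.

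\smallskip
\emph{Step 3: for $0\le g\le1$,}
\begin{equation}\label{eqn:inv}
\mu_n(g)-\mu_{n-1}(Pg)\to0 .
\end{equation}
Write
\[
g(X_n)-Pg(X_{n-1})=\big[g(X_n)-P_{\xi_n}g(X_{n-1})\big]+(P_{\xi_n}g-Pg)(X_{n-1}).
\]
The first term is a bounded martingale difference. The second is bounded and tends to $0$ a.s., by Lemma \ref{lem:uniform}. So the expectation of the left side tends to $0$, and its Ces\`aro averages tend to $0$ a.s. These are the two cases of \eqref{eqn:inv}, the second up to an error $O(1/n)$.

\smallskip
\emph{Step 4: conclusion.}
Let $0\le g\le1$ and fix $k$. Applying \eqref{eqn:inv} to $g,Pg,\dots,P^{k-1}g$ gives $\mu_n(g)-\mu_{n-k}(P^kg)\to0$. By \eqref{eqn:dom},
\[
\limsup_n|\mu_n(g)-\pi(g)|\le\nu\big(|P^kg-\pi(g)|\big).
\]
The right side tends to $0$ as $k\to\infty$, by Theorem \ref{thm:classical} and dominated convergence. By linearity, $\mu_n(f)\to\pi(f)$ for bounded $f$. For $|f|\le V$, apply this to $f\one\{V\le N\}$ and use \eqref{eqn:dom} on the remainder:
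\[
\limsup_n|\mu_n(f)-\pi(f)|\le(\nu+\pi)\big(V\one\{V>N\}\big).
\]
Now let $N\to\infty$.
\end{proof}

It remains to start the induction.

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
Now write $Y=X^{(H)}$ and $y_0=x_0^{(H)}$. The kernel $E\ge(1-s)T^{(H)}$ is irreducible and aperiodic. For $i=H$, Theorem \ref{thm:classical} therefore gives (a) and convergence in total variation. Given this convergence, \eqref{M} is equivalent to uniform integrability of $\{V(Y_n)\}$. This gives (b) for $i=H$.

If $Y$ is dominated, then \eqref{M} holds, and Theorem \ref{thm:two} applied to $i=H-1,\dots,0$ finishes the proof. This is the case when $E$ satisfies A1--A3, by Step 1 with $T=E$, $s=0$ and $\beta=\delta_{y_0}+\psi$.

In general, let $\tau$ be the time at which $Y$ first leaves $y_0$, and let $p$ be the density of $Y_\tau$ with respect to $\pi_H$. The events $\Omega_m=\{p(Y_\tau)\le m\}$ satisfy $\PP(\Omega_m)\to1$. Since $\tau$ and $Y_\tau$ are independent,
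\[
\PP(Y_n\in\cdot\,,\ \Omega_m)\le\delta_{y_0}+\sum_{j\le n}\PP(\tau=j)\,m\,\pi_HE^{n-j}\le\delta_{y_0}+m\pi_H .
\]
If the proposal densities are bounded, then so is $p$, by \eqref{eqn:mh}. In that case $Y$ is dominated and we are done.

Otherwise, $Y$ is still dominated under $\PP(\cdot\mid\Omega_m)$ for large $m$. This conditioning preserves the strong law for $Y$. It also preserves \eqref{eqn:step} at every level, since $\Omega_m\in\mF_0$. So Theorem \ref{thm:two} gives both limits under $\PP(\cdot\mid\Omega_m)$ for all $i<H$. Letting $m\to\infty$ proves (a), and (b) for bounded $f$.

For the rest of (b), it suffices to show that
$v_i(m)=\sup_n\E[V(X_n^{(i)})\one_{\Omega_m^c}]$ tends to $0$ as $m\to\infty$. For $i=H$ this is uniform integrability. For $i<H$, \eqref{eqn:upper} gives $P_\mu V\le\gamma V+b+\mu(V)$, with the constants of level $i$. Iterating this on $\Omega_m^c$, and using $\PP(\Omega_m^c)\le v_{i+1}(m)$, we obtain
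\[
v_i(m)\le\Big(V(x_0^{(i)})+\frac{b+1}{1-\gamma}\Big)v_{i+1}(m).\qedhere
\]
\end{proof}

\section{Spectral Gaps}\label{sec:gap}

The lower bounds combine the dilation argument of \citet[Lemma 4.4]{gs} with the usual minorization for an independence sampler \citep{mt}. Avoiding Cheeger's inequality saves a factor $t^d$.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For $x,z\in A_j$, log-concavity gives $\pi(x)^{1/t}\pi(z)^{1-1/t}\le\pi(z+(x-z)/t)$. Integrate over $x\in A_j$ and take the supremum over $z$:
\[
M_j^{1-1/t}\int_{A_j}\pi(x)^{1/t}dx\le t^d\,\pi(A_j).
\]
In particular the $M_j$ and $I_t=\int\pi(x)^{1/t}dx$ are finite. Summing over $j$ gives $I_t\le t^d(\min_jM_j)^{1/t-1}$. Hence $w=\pi/\eta_t=I_t\pi^{1-1/t}\le\kappa t^d$, and
\[
K(x,dy)\ge\min\Big\{\frac1{w(y)},\frac1{w(x)}\Big\}\pi(dy)\ge2\delta\,\pi(dy),\qquad\delta=\frac1{2\kappa t^d}.
\]
Thus $K_c(i,j)\ge\delta\pi(A_j)$ for $i\ne j$. This also holds for $i=j$, since $K_c(i,i)\ge1/2$. Let $\Pi(i,j)=\pi(A_j)$. Then $K_c=\delta\Pi+(1-\delta)R$, where $R$ is a stochastic matrix with the same invariant distribution. As $\Pi$ annihilates functions of mean zero and $R$ is an $L^2$ contraction, $\Gap(K_c)\ge\delta$. The same argument gives $\Gap(S_c)\ge s\delta$.

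For the upper bound, test the Dirichlet form of $K_c$ on the indicator of the first component:
\[
2\pi(A_1)\pi(A_1^c)\,\Gap(K_c)\le\int_{A_1}\!\int_{A_1^c}\min\{\pi(x)\eta_t(y),\pi(y)\eta_t(x)\}\,dy\,dx\le\|\eta_t\|_\infty I_2^2 .
\]
The last step uses $\min\{\pi(x),\pi(y)\}\le\sqrt{\pi(x)\pi(y)}$. The Lipschitz condition on the finitely many pieces gives $\pi(x)\ge c_0\|\pi\|_\infty e^{-\alpha|x|}$ for some $c_0\in(0,1]$. Therefore
\[
\frac1{\|\eta_t\|_\infty}=\int\Big(\frac{\pi(x)}{\|\pi\|_\infty}\Big)^{1/t}dx\ge c_0\,t^d\int e^{-\alpha|x|}dx .\qedhere
\]
\end{proof}

\section{An Example}\label{sec:example}

We show that A1--A3 for the local kernels do not imply convergence of $\E f(X_n^{(H)})$ for all $|f|<V$ when $h$ is arbitrary.

Take $d=1$ and $\pi_H(x)=\frac12e^{-|x|}$, so that $\pi_i\propto e^{-\theta_i|x|}$ with $\theta_i\ge1$. Let the local proposal be uniform on $[x-1,x+1]$, and let $V(x)=e^{|x|/2}$. For $|x|\ge1$,
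\[
\frac{T^{(i)}V(x)}{V(x)}=1+\frac12\int_0^1\big[e^{-z/2}-1+e^{-\theta_iz}(e^{z/2}-1)\big]dz\le1-\frac12\int_0^1(1-e^{-z/2})^2dz .
\]
By continuity, A3 holds with $C=[-c,c]$ for some $c\in(0,1)$. Conditions A1 and A2 hold with $\psi$ uniform on $[c-1,1-c]$.

Let $h(x,\cdot)$ be the equal mixture of the standard Cauchy density centered at $x$ and the uniform density on $[-e^{-|x|},e^{-|x|}]$. Then $\pi_H(y)h(y,0)/\pi_H(0)\ge1/4$, so \eqref{eqn:mh} gives
\[
E(0,dy)\ge\frac{s\,dy}{8(1+y^2)} .
\]
Started at $0$, the exploring chain thus has $\E V(X_1^{(H)})=\infty$. Since $T^{(H)}V\ge e^{-1/2}V$, it has $\E V(X_n^{(H)})=\infty$ for every $n\ge1$. So the expectations of $f=V/2$ do not converge to $\pi_H(f)$, although its sample averages do, by Theorem \ref{thm:ergodic}(a).

\section{Discussion}

The proof of ergodicity separates the roles of the hypotheses. Conditions A2 and A3 produce the dominating measure. Condition A1 identifies the limit. The form of the acceptance probability makes $\pi_i$ invariant for the limiting kernel and supplies the monotonicity in Lemma \ref{lem:uniform}. Log-concavity plays no part.

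The one-sided form of Lemma \ref{lem:onesided} is what allows $f$ to be as large as $V$. With only a first moment, the two-sided strong law can fail even for identically distributed martingale differences \citep{elton}.

Our argument gives no rate of convergence in $n$. For rates under stronger assumptions, see \citet{aw}.

\end{document}
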